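# Optimal estimation of the codifference for large-scale Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codifference describes the bulk of a distribution when its argument $\theta$ is large, and this is where its usual estimator fails. Ślęzak proved that this estimator is asymptotically Gaussian for fixed $\theta$. We extend his result to a Berry–Esseen bound uniform in $\theta$ and find its exact range of validity. For a Gaussian bulk of variance $\sigma^2$ and $n$ observations, the range ends at $\sigma\theta\approx\sqrt{\ln n}$. We then show that for Gaussian mixtures with arbitrary tails another estimator works for all $\theta=o(\ln n)$, and that this is the best possible range. We determine the minimax risk, with an explicit exponent, for every $\theta\ge1/\sigma$. At $\theta=\infty$ the risk has order $(\ln n)^{-2}$, and we find its exact constant for the bulk variance and the symmetric codifference.

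## 1 Introduction to large-scale estimation

The codifference measures dependence through the logarithm of the characteristic function. Ślęzak [1] studied it outside its original setting of stable laws and showed that, for Gaussian mixtures at large scales, it is governed by the components with the smallest variance. He also proved that its plug-in estimator is asymptotically Gaussian when $\theta$ is fixed. Limit theorems for stable linear time series were obtained earlier in [2].

These two results of [1] are hard to use together. The first needs large $\theta$, but the errors in the second grow like $\exp(\sigma^2\theta^2/2)$. The resulting demand for data is identified in [1] as the main practical limitation of the codifference. The same growth restricts the spectral estimators of a Gaussian component in deconvolution [3, 4] to $\theta$ of order $\sqrt{\ln n}$.

We determine how much of this limitation is unavoidable. Proposition 1 extends the limit theorem of [1] to its full range and shows that, for general laws, the growth of the errors cannot be removed. For Gaussian mixtures it can be greatly reduced. Our main result, Proposition 5, gives the minimax risk for this model. It shows that the required sample size is exponential in $\sigma\theta$ instead of $\sigma^2\theta^2$, and that the plug-in estimator already loses its optimality at $\sigma^2\theta^2=(2/\pi)\ln n$.

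The gain comes from extrapolating a Laplace transform. The closest result we know is that of Brown and Grabovsky [5]: a completely monotone function known on $[0,1]$ with relative error $\epsilon$ is determined at a fixed $x>1$ with error $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. In our problem the relative error varies exponentially along the axis, the target point moves with $n$, and the lower bounds must account for the whole sample. The exponent is therefore different. Smooth mixing densities have been estimated by Mellin transform methods, see [6]; we assume no smoothness.

Several of our tools are borrowed. The reduction of a minimax problem to a modulus of continuity comes from [7], and it was combined with complex analysis for mixture models in [8]. Our exact constant adapts the classical extremal arguments of Chebyshev and Bernstein for functions of exponential type [9]. The required facts about Bessel functions are collected in Appendix A.

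## 2 Overview of the empirical codifference

Throughout, $t=\theta^2/2$, and $c,C$ are positive constants which may change from line to line.

**Definition 1** (Measures of dispersion and dependence [1]). Let $\mathcal D$ be the class of random variables and vectors with positive characteristic function $\varphi$. The lcf and the symmetric and asymmetric codifferences are
$$l^\theta(X)=-\frac{2}{\theta^2}\ln\varphi_X(\theta),\qquad s^\theta(X,Y)=\frac{l^\theta(X+Y)-l^\theta(X-Y)}4,$$
$$c^\theta_\pm(X,Y)=\pm\frac{l^\theta(X)+l^\theta(Y)-l^\theta(X\mp Y)}2 .$$
We write any of them as $T^\theta=\sum_ja_jl^\theta(U_j)$, where the $U_j$ are the linear combinations of $X,Y$ shown above. The number $\alpha_T=\sum_j|a_j|$ equals $1$, $1/2$ and $3/2$, respectively.

Put $\varphi_j=\varphi_{U_j}(\theta)$, and let $\widehat\varphi_j$ be the mean of $\cos(\theta U_j)$ over an iid sample of size $n$. The empirical estimator $\widehat T^\theta$ replaces $\varphi_j$ by $\widehat\varphi_j$. We set $\widehat T^\theta=\infty$ if some $\widehat\varphi_j\le0$. Denote
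$$\tau^2=\operatorname{var}\Big(\sum_j a_j\frac{\cos(\theta U_j)}{\varphi_j}\Big),\qquad Z_n=\frac{\sqrt n\,\theta^2}{2\tau}\big(\widehat T^\theta-T^\theta\big),\qquad \delta=\frac1{\sqrt n\min_j\varphi_j}.$$
The limit theorem of [1] states that $Z_n\to\mathcal N(0,1)$ in distribution for fixed $\theta$.

All our lower bounds use Le Cam's two-point method with Pinsker's inequality [10, Ch. 2]. Suppose that two laws have Kullback–Leibler divergence $\mathrm{KL}$ and that a parameter differs between them by $d$. Then, under one of them, any estimator has mean absolute error at least
$$\frac d2\Big(1-\sqrt{n\,\mathrm{KL}/2}\Big).\tag{2.1}$$
We also use $\mathrm{KL}\le\chi^2$.

**Proposition 1** (The empirical estimator at large scales). *Let $[X,Y]\in\mathcal D$, or $X\in\mathcal D$ for the lcf, have a Lebesgue density, and let $\theta_0>0$. The following hold for all $n$ and all $\theta\ge\theta_0$, with constants depending only on the law and $\theta_0$.*

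a) *We have $c\delta\le\tau/\sqrt n\le C\delta$ and $\sup_x|\mathrm P(Z_n\le x)-\Phi(x)|\le C\delta$.*

b) *Along a sequence $\theta_n\ge\theta_0$, $Z_n\to\mathcal N(0,1)$ if and only if $\delta\to0$.*

c) *For $T=l$ there is a second density in $\mathcal D$ such that, under one of the two, any estimator of $l^\theta$ has mean absolute error at least $c\theta^{-2}\min\{1,\delta\}$.*

*Proof.* The covariance matrix of $(\cos(\theta U_j))_j$ is non-singular, because a non-constant analytic function has Lebesgue-null level sets. It is continuous in $\theta$, and by the Riemann–Lebesgue lemma it tends to half the identity as $\theta\to\infty$. Its eigenvalues therefore lie in $[c,C]$, which gives the bounds on $\tau$.

For the rest of a) we may assume $\delta\le1$. The variable $D_j=\widehat\varphi_j/\varphi_j-1$ is a sum of $n$ centred iid terms bounded by $2\delta/\sqrt n$, so $\mathbb ED_j^4\le C\delta^4$. Let $\rho(x)=\ln(1+x)-x$ on $[-\frac12,\frac12]$, continued by its tangent lines. Then $|\rho'(x)|\le2|x|$. Outside an event of probability $C\delta^2$ we have $Z_n=W+\Delta$, where
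$$W=-\frac{\sqrt n}\tau\sum_ja_jD_j=\sum_{k=1}^n\xi_k,\qquad\Delta=-\frac{\sqrt n}\tau\sum_ja_j\rho(D_j).$$
Here the $\xi_k$ are centred and iid, and $\mathbb EW^2=1$. Let $\Delta_k$ be $\Delta$ with the $k$th term of each $D_j$ removed. It does not depend on the $k$th observation, so the inequality of Chen and Shao [11, Thm. 2.1] gives
$$\sup_x|\mathrm P(W+\Delta\le x)-\Phi(x)|\le6.1\sum_k\mathbb E|\xi_k|^3+\mathbb E|W\Delta|+\sum_k\mathbb E|\xi_k(\Delta-\Delta_k)|.$$
We have $|\xi_k|\le C/\sqrt n$, $\mathbb E\Delta^2\le C\delta^2$ and $\mathbb E|\Delta-\Delta_k|\le C\delta/\sqrt n$. As $\delta\ge n^{-1/2}$, each of the three terms is at most $C\delta$.

In b), sufficiency follows from a). If $\delta\not\to0$, then $\sqrt n\varphi_j$ is bounded along a subsequence for some $j$. Since $\operatorname{var}\cos(\theta U_j)\ge c$, the classical Berry–Esseen theorem keeps $\mathrm P(\widehat\varphi_j\le0)$ away from zero along this subsequence.

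For c), multiply the density of $X$ by $(1+\epsilon\cos\theta x)/(1+\epsilon\varphi_X(\theta))$, where $\epsilon=1/(2\sqrt n)$. The new characteristic function is a positive combination of shifts of $\varphi_X$, so the new law is in $\mathcal D$. The $\chi^2$ divergence is at most $\epsilon^2$. The value at $\theta$ increases by $\epsilon\operatorname{var}(\cos\theta X)/(1+\epsilon\varphi_X(\theta))\ge c\epsilon$. The lcf thus changes by at least $2\theta^{-2}\ln(1+c\delta)$, and (2.1) applies. ∎

For the lcf of $X\sim\mathcal N(0,\sigma^2)$, the condition in b) reads $n\,\mathrm e^{-\sigma^2\theta^2}\to\infty$. By c), going further requires a narrower model than $\mathcal D$.

## 3 Stability for Gaussian mixtures

**Definition 2** (Mixtures with a bulk component). For a probability measure $G$ on $[0,\infty)$, let $P_G$ be the law of $\sqrt S Z$, where $S\sim G$ and $Z\sim\mathcal N(0,1)$ are independent. Its characteristic function and lcf are
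$$M_G(t)=\int\mathrm e^{-tS}\,\mathrm dG(S),\qquad l^\theta_G=-t^{-1}\ln M_G(t).$$
The *bulk variance* is $m_G=\min\operatorname{supp}G$, and we put $l_G^\infty=m_G$. For $\sigma>0$ and $0<p<1$, let
$$\mathcal G=\{G:\ m_G\le\sigma^2,\ G(\{m_G\})\ge p\}.$$

The other components are arbitrary. They need not be separated from the bulk or have any moments. For $G\in\mathcal G$,
$$p\le\mathrm e^{tm_G}M_G(t)\le1,\qquad0\le l^\theta_G-m_G\le t^{-1}\ln(1/p).\tag{3.1}$$
By rescaling, we take $\sigma=1$ in this section and in all proofs.

**Definition 3** (The exponent). For $t,\nu>0$ let
$$J(t,\nu)=\max_{0\le b\le\pi/2}\big(b\nu-t(1-\cos b)\big)=\begin{cases}\pi\nu/2-t,&t\le\nu,\\[2pt] \nu\arcsin(\nu/t)+\sqrt{t^2-\nu^2}-t,&t>\nu.\end{cases}$$
We also denote
$$\nu_0=\frac{\ln n}\pi,\qquad\nu_\pm=\frac{\ln n\pm6\ln\ln n}\pi,\qquad J_n=J(t,\nu_0).$$

Write $a=\min\{1,\nu/t\}$. The maximum is attained at $b_*=\arcsin a=\partial_\nu J$. Using also the trial value $b=a$, we get
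$$\frac{\nu a}2\le J(t,\nu)\le\frac{\pi\nu a}2,\qquad0\le\partial_\nu J\le\frac{\pi a}2.\tag{3.2}$$
Consequently, for large $n$ and all $t$,
$$|J(t,\nu_\pm)-J_n|\le CJ_n\frac{\ln\nu_0}{\nu_0}\le C\ln(2+J_n).\tag{3.3}$$
The last step holds because $x/\ln(2+x)$ is increasing and $J_n\le\pi\nu_0/2$.

### 3.1 Extrapolating the characteristic function

We use the norm $\|h\|^2=\int_0^\infty h(t)^2(1+t)^{-2}\,\mathrm dt$, in which $M_G$ is easy to estimate.

**Proposition 2** (Stability of the bulk variance and the lcf). *Let $G,G'\in\mathcal G$ and $\nu\ge2$, and suppose that*
$$\zeta:=\nu^{3/2}\mathrm e^{\pi\nu/2}\|M_G-M_{G'}\|\le1 .$$

a) *With an absolute constant $C$,*
$$p\cosh\big(\nu\sqrt{2|m_G-m_{G'}|}\big)\le2-p+C\zeta.$$

b) *If $1/2\le t\le A\nu^2$, then, with $J=J(t,\nu)$ and $C=C(p,A)$,*
$$t\,|l^\theta_G-l^\theta_{G'}|\le(2+J)^C\mathrm e^{-J}.$$

*Proof.* Assume $d=m_{G'}-m_G\ge0$ and put $\mu=G-G'$. Translating both measures by $r\ge0$ preserves $l^\theta_G-l^\theta_{G'}$ and multiplies $M_G-M_{G'}$ by $\mathrm e^{-rt}$, so it does not increase $\zeta$. We may thus move either of the two bulk variances to $1$.

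We use the functions $K_{\mathrm i\omega}$ and $Q_\omega$ of Appendix A. Taking $b=\pi/2-1/(1+\omega)$ in (A.1) gives
$$\int_0^\infty K_{\mathrm i\omega}(t)^2(1+t)^2\,\mathrm dt\le C\mathrm e^{-2b\omega}(\cos b)^{-3}\le C(1+\omega)^3\mathrm e^{-\pi\omega}.$$
The definition of $Q_\omega$ and the Cauchy–Schwarz inequality then yield
$$\Big|\int Q_\omega\,\mathrm d\mu\Big|\le C\zeta\,\mathrm e^{-\pi(\nu-\omega)/2},\qquad0<\omega\le\nu+1.\tag{3.4}$$

For a), arrange $m_{G'}=1$ and take $f=(Q_{\nu+1}-Q_{\nu-1})/2$. By (A.3),
$$f(\cosh u)=\cos(\nu u)\frac{\sin u}{\sinh u},\qquad f(\cos v)=\cosh(\nu v)\frac{\sinh v}{\sin v}.$$
In particular $|f|\le1$ on $[1,\infty)$, where $G'$ is supported. Using (3.4) and $\arccos(1-x)\ge\sqrt{2x}$, we obtain
$$\int f\,\mathrm dG\le1+C\zeta,\qquad f\ge-1,\qquad f(1-x)\ge\cosh(\nu\sqrt{2x})\quad(0\le x\le1).\tag{3.5}$$
Since $G$ has mass at least $p$ at $1-d$, the integral is at least $p\cosh(\nu\sqrt{2d})-(1-p)$. This proves a).

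For b), arrange $m_G=1$ and integrate (A.4) against $\mu$. For $\omega\le\nu$ use (3.4), and for $\omega>\nu$ use $|\int Q_\omega\,\mathrm d\mu|\le2\omega$. Bound $K_{\mathrm i\omega}(t)$ by (A.1) with $b=\min\{b_*,\pi/2-1/\nu\}$. The result is
$$\begin{aligned}\mathrm e^t|M_G(t)-M_{G'}(t)|&\le\frac{C\mathrm e^tK_0(t\cos b)}t\Big(\nu^2\mathrm e^{-b\nu}+\int_\nu^\infty\omega^2\mathrm e^{-b\omega}\,\mathrm d\omega\Big)\\&\le C\,\frac{\nu^2b^{-1}+b^{-3}}{t^{3/2}\sqrt{\cos b}}\;\mathrm e^{-b\nu+t(1-\cos b)}.\end{aligned}$$
As $0\le b_*-b\le1/\nu$, the exponential factor is at most $\mathrm e^{1-J}$.

If $t\le2\nu$, then $b\ge\pi/6$, $\cos b\ge1/(2\nu)$ and $J\ge\nu/4$, so the fraction is at most $CJ^{5/2}$. If $t>2\nu$, then $b\ge\nu/t$, $\cos b\ge1/2$ and $J\ge\nu^2/(2t)$. The fraction is then at most $C(\nu/\sqrt t+t^{3/2}/\nu^3)\le C(1+\sqrt J)$. In both cases
$$\mathrm e^t|M_G(t)-M_{G'}(t)|\le(2+J)^C\mathrm e^{-J}.\tag{3.6}$$
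Point a) gives $td\le C$. Hence by (3.1) both $\mathrm e^tM_G(t)$ and $\mathrm e^tM_{G'}(t)$ lie in $[c,1]$, where the logarithm is Lipschitz. ∎

Note that (3.5) and (3.6) did not use the atoms of $G$ and $G'$.

### 3.2 Indistinguishable mixtures

In this subsection $n$ is large, $\nu=\nu_+$ and $b=\pi/2-1/\nu$. The Gaussian density
$$g_x(S)=(2\pi S)^{-1/2}\mathrm e^{-x^2/(2S)}$$
is analytic for $\operatorname{re}S>0$. For $r\ge1$, the function $u\mapsto g_x(r\cosh u)$ is therefore analytic and bounded in the strip $|\operatorname{im}u|\le b$.

**Definition 4** (Hidden perturbation). A signed measure $\mu$ on $(0,\infty)$ is *hidden* if there are $r\ge1$ and a function $V>0$, with $\int_{\mathbb R} V\le10\,\mathrm e^{-\pi\nu/2}$, such that
$$\Big|\int g_x\,\mathrm d\mu\Big|\le\int_{\mathbb R}\big|g_x(r\cosh(u+\mathrm ib))\big|\,V(u)\,\mathrm du\qquad\text{for all }x.$$

**Proposition 3** (Hidden perturbations cannot be detected). *If $G-G'$ is hidden, there is a probability measure $H$ on $[1,\infty)$ with the following property. For $0<\eta<1$, the Gaussian mixtures with mixing laws $(1-\eta)G+\eta H$ and $(1-\eta)G'+\eta H$ satisfy, in both directions,*
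$$n\,\mathrm{KL}\le\frac{C}{\eta\ln^4n}.$$

*Proof.* For $z=\cosh(u+\mathrm ib)$ we have $\operatorname{re}z=\cosh u\cos b\le|z|\le\cosh u$. Thus $\operatorname{re}(1/z)\ge\cos b/\cosh u$, and
$$|g_x(rz)|\le\frac1{\cos b}\,g_x\Big(\frac{r\cosh u}{\cos b}\Big).$$
Let $H$ be the image of the probability density proportional to $V$ under $u\mapsto r\cosh u/\cos b$. Denote by $f_H$ the density of $P_H$. Since $\cos b\ge1/(2\nu)$, the two mixture densities differ by at most $20\nu\,\mathrm e^{-\pi\nu/2}f_H$. Both are at least $\eta f_H$, so $\chi^2\le400\nu^2\mathrm e^{-\pi\nu}/\eta$. Finally, $\mathrm e^{-\pi\nu}=1/(n\ln^6n)$. ∎

**Proposition 4** (Least favourable pairs).

a) *For $1/2\le t\le A\nu^2$ there are $G,G'\in\mathcal G$ whose Gaussian mixtures satisfy $n\,\mathrm{KL}\le C/\ln^4n$ in both directions, and*
$$t\,|l^\theta_G-l^\theta_{G'}|\ge(2+J_n)^{-C}\mathrm e^{-J_n},\qquad C=C(p,A).$$

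b) *For $0<\lambda\le\sqrt\nu$ there are probability measures $G,G'$ such that $G-G'$ is hidden, $m_G=\cos(\lambda/\nu)$ and $m_{G'}=1$. Each has an atom of mass at least $\cosh^{-2}(\lambda/2)$ at its bulk variance.*

*Proof.* For a), put
$$h=\max\{1,t/\nu\},\qquad\omega_*=\nu+2h,\qquad y=\max\{t,\omega_*\},\qquad r=y/t .$$
Let $\psi$ be the symmetric triangular function of height $1$ on $[\nu,\omega_*]$, and let
$$w(u)=\frac1{2\pi}\int\psi(\omega)\mathrm e^{\mathrm i\omega u}\,\mathrm d\omega=-\mathrm e^{\mathrm i\nu u}\frac{(1-\mathrm e^{\mathrm ihu})^2}{2\pi hu^2}.$$
The modulus of $w$ is a Fejér kernel, so $\int|w|=1$. Also $\int w=\psi(0)=0$. Let $\mu$ be the image of $\operatorname{re}w(u)\,\mathrm du$ under $u\mapsto r\cosh u$. It is supported in $[1,\infty)$, has total mass zero, and has total variation $|\mu|\le1$.

Move the integral $\int g_x(r\cosh u)w(u)\,\mathrm du$ to the line $\operatorname{im}u=b$. This shows that $\mu$ is hidden, with $V(u)=2\mathrm e^{-b\nu}/(\pi h(u^2+b^2))$.

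Since $y\ge\omega_*$, inequality (A.2) gives
$$\mathrm e^t\int\mathrm e^{-tS}\,\mathrm d\mu=\frac{\mathrm e^t}\pi\int\psi(\omega)K_{\mathrm i\omega}(y)\,\mathrm d\omega\ge\frac{ch}{\sqrt y}\,\mathrm e^{t-y-J(y,\omega_*)}=\frac{ch}{\sqrt y}\,\mathrm e^{-J(t,\omega_*)}.$$
The last equality holds because $t+J(t,\omega_*)$ is constant for $t\le\omega_*$. Applying (3.2) separately for $t\le\nu$ and $t>\nu$, we find
$$\frac h{\sqrt y}\ge\frac1{2\sqrt{J(t,\nu)}},\qquad J(t,\omega_*)-J(t,\nu)\le\pi h\min\{1,\omega_*/t\}\le\pi(1+2A).$$
By (3.3) it follows that
$$\mathrm e^t\int\mathrm e^{-tS}\,\mathrm d\mu\ge(2+J_n)^{-C}\mathrm e^{-J_n}.\tag{3.7}$$

Let $\mu^\pm$ be the positive and negative parts of $\mu$, and let $\eta=(1-p)/2$. Apply Proposition 3 to the two probability measures $(1-\eta|\mu|)\delta_1+2\eta\mu^\pm$, whose difference $2\eta\mu$ is hidden. The resulting laws $G,G'$ are supported in $[1,\infty)$ and have mass at least $(1-\eta)^2\ge p$ at $1$. Moreover $G-G'=2\eta(1-\eta)\mu$. Since $\mathrm e^tM_G$ and $\mathrm e^tM_{G'}$ are at most $1$,
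$$t\,|l^\theta_G-l^\theta_{G'}|\ge\mathrm e^t|M_G(t)-M_{G'}(t)|,$$
and (3.7) proves a).

For b), put $v=\lambda/\nu$. For $k\in\mathbb Z$ let $S_k=\cosh(k\pi/\nu)$ and $q_k=\lambda^2/(\lambda^2+k^2\pi^2)$. The partial fraction expansions of $\coth$ and $\tanh$ give
$$N:=\sum_{k\text{ even}}q_k=\frac\lambda2\coth\frac\lambda2\ge1,\qquad\sum_{k\text{ odd}}q_k=\frac\lambda2\tanh\frac\lambda2=N-\frac\lambda{\sinh\lambda}.$$
Thus
$$G=\frac1N\Big(\frac\lambda{\sinh\lambda}\delta_{\cos v}+\sum_{k\text{ odd}}q_k\delta_{S_k}\Big),\qquad G'=\frac1N\sum_{k\text{ even}}q_k\delta_{S_k}$$
are probability measures. The atom of $G$ at $\cos v$ has mass $\lambda/(N\sinh\lambda)=\cosh^{-2}(\lambda/2)$. The atom of $G'$ at $1$ has the larger mass $1/N$.

In the strip $|\operatorname{im}u|<b$ the function
$$\frac{\nu v^2\,g_x(\cosh u)}{N(u^2+v^2)\sin(\nu u)}$$
has poles at $k\pi/\nu$ and $\pm\mathrm iv$, and its residues sum to $\int g_x\,\mathrm d(G'-G)$. Integrate it over the rectangles with sides $\operatorname{im}u=\pm b$ and $\operatorname{re}u=\pm(k+\frac12)\pi/\nu$. The contribution of the vertical sides vanishes as $k\to\infty$. On the horizontal sides $|\sin\nu u|\ge\sinh\nu b$ and $|u^2+v^2|\ge\frac34|u|^2$. Since $\nu v^2\le1$, the measure $G-G'$ is hidden, with $r=1$ and
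$$V(u)=\frac4{3\pi(u^2+b^2)\sinh(\nu b)}.\qquad∎$$

## 4 Estimation

Our model consists of all vectors $[X,Y]$ which are centred Gaussian given a random, possibly singular, covariance matrix, and for which each $U_j$ has law $P_{G_j}$ with $G_j\in\mathcal G$. We put $T^\infty=\sum_ja_jm_{G_j}$. For a fixed Gaussian vector multiplied by $\sqrt S$, the values $s^\infty$ and $c_\pm^\infty$ equal the covariance of the smallest component.

The minimax risk is
$$R_n(\theta)=\inf_{T^*}\ \sup\ \mathbb E\big|T^*-T^\theta\big|,$$
where the supremum is over the model and the infimum is over all estimators based on $n$ iid observations.

**Definition 5** (Band estimator). Rescale the data so that $\sigma=1$. Let $\widehat M_j(t)$ be the sample mean of $\cos(\sqrt{2t}\,U_j)$, and put
$$\mathcal C_j=\big\{G\in\mathcal G:\ \|M_G-\widehat M_j\|<\varepsilon_n\big\},\qquad\varepsilon_n=\frac{1+\sqrt{2\ln n}}{\sqrt n}.$$
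For $0<\theta\le\infty$, let $\widetilde l^{\,\theta}_j$ be the midpoint of the band $[\inf_{\mathcal C_j}l^\theta_G,\ \sup_{\mathcal C_j}l^\theta_G]$, or $0$ if $\mathcal C_j$ is empty. We set $\widetilde T^\theta=\sum_ja_j\widetilde l_j^{\,\theta}$.

Because the inequality defining $\mathcal C_j$ is strict, the ends of the band are semicontinuous functions of $\widehat M_j$. The estimator is therefore measurable.

**Proposition 5** (Minimax risk of the lcf and codifferences). *Let $T$ be any of $l,s,c_\pm$.*

a) *For every $A>0$ there is $C=C(p,A)$ such that, for all large $n$ and all $1\le\sigma\theta\le A\ln n$,*
$$(2+J_n)^{-C}\,\mathrm e^{-J_n}\ \le\ \theta^2R_n(\theta)\ \le\ (2+J_n)^C\,\mathrm e^{-J_n},\qquad J_n=J\Big(\frac{\sigma^2\theta^2}2,\frac{\ln n}\pi\Big).$$

b) *Uniformly for $\ln n\le\sigma\theta\le\infty$ we have $R_n(\theta)\asymp\sigma^2/\ln^2n$. If $\theta_n/\ln n\to\infty$, with $\theta_n=\infty$ allowed, then for $T=l$ and $T=s$*
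$$R_n(\theta_n)\sim\alpha_T\,\frac{\pi^2\sigma^2\operatorname{arcosh}^2(p^{-1/2})}{\ln^2n}.$$
*For $T=c_\pm$ the right side is an asymptotic upper bound, and $2/3$ of it is an asymptotic lower bound.*

c) *The band estimator attains all these upper bounds. Its bands contain $l^\theta(U_j)$ for all $j$ and $\theta$ simultaneously with probability at least $1-3/n$. On this event, for large $n$,*
$$\sup_{1\le\sigma\theta\le\infty}\big|\widetilde T^\theta-T^\theta\big|\le\frac{C(p)\,\sigma^2}{\ln^2n}.$$

*Proof.* We start with the upper bounds. The weight $(1+t)^{-2}$ has integral $1$. Hence $\mathbb E\|\widehat M_j-M_{G_j}\|\le n^{-1/2}$, and changing one observation changes this norm by at most $2/n$. McDiarmid's inequality [12] gives
$$\mathrm P\big(\|\widehat M_j-M_{G_j}\|\ge n^{-1/2}+x\big)\le\mathrm e^{-nx^2/2}.$$
So $G_j\in\mathcal C_j$ for all $j$ with probability at least $1-3/n$, which is the coverage statement.

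For $\theta\ge1$ the loss is bounded, by (3.1). The exceptional event thus adds only $C/n$ to the risk, which is negligible because $J_n\le\frac12\ln n$. Outside this event, the error of $\widetilde l_j^{\,\theta}$ is at most half the width of its band.

Any $G,G'\in\mathcal C_j$ satisfy $\|M_G-M_{G'}\|<2\varepsilon_n$. Proposition 2 therefore applies with $\nu=\nu_-$ and $\zeta=O(1/\ln n)$. Its point b), together with (3.3), gives the upper bound in a).

Let $\lambda_p=2\operatorname{arcosh}(p^{-1/2})$, so that $p\cosh\lambda_p=2-p$. By Proposition 2 a) and (3.1), each band has width at most
$$\frac{\lambda_p^2+o(1)}{2\nu_-^2}+\frac{\ln(1/p)}t.$$
Multiplying by $\alpha_T/2$ gives the upper bounds in b).

To finish c), it remains to check that $t^{-1}(2+J_n)^C\mathrm e^{-J_n}=O(\nu_0^{-2})$ for $t\ge1/2$. This follows from (3.2), since $J_n\ge\nu_0/2$ when $t\le\nu_0$, and $1/t\le2J_n/\nu_0^2$ otherwise.

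We turn to the lower bounds, first for $T=l$. In a), the bound follows from Proposition 4 a) and (2.1).

For b), fix $0<\lambda<\lambda_p$ and choose $\eta>0$ with $(1-\eta)\cosh^{-2}(\lambda/2)\ge p$. Propositions 4 b) and 3 provide two members of $\mathcal G$ with $n\,\mathrm{KL}\to0$ and with bulk variances $\cos(\lambda/\nu_+)$ and $1$. By (3.1) and (2.1),
$$R_n(\theta)\ge\frac{1-o(1)}2\Big(1-\cos\frac\lambda{\nu_+}-\frac{\ln(1/p)}t\Big).$$
When $\theta_n/\ln n\to\infty$, letting $\lambda\uparrow\lambda_p$ gives the exact constant. The same inequality gives $R_n\ge c/\ln^2n$ for $\theta\ge A\ln n$ if $A$ is large enough. In the remaining range $\ln n\le\theta\le A\ln n$ the exponent $J_n$ is bounded, and a) applies.

Finally we transfer these bounds to the codifferences. Let $G,G'$ be either of the pairs just used. For $T=s$, take $X+Y$ and $X-Y$ independent, with mixing laws $(G,G')$ under one hypothesis and $(G',G)$ under the other. The divergences add, and $s^\theta$ changes by $\frac12|l^\theta_G-l^\theta_{G'}|$. This gives the lower bounds multiplied by $\alpha_s=1/2$. For $T=c_\pm$, take $Y=\pm X$ and use $c^\theta_\pm(X,\pm X)=\pm l^\theta(X)$. ∎

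**Remark 1** (The usable range of $\theta$). By (3.1), the dependence of $T^\theta$ on $\theta$ has size $O(\theta^{-2})$, so the natural accuracy to ask for is $o(\theta^{-2})$. For $\sigma\theta_n\ge1$, Proposition 5 and (3.2) give
$$\theta_n^2R_n(\theta_n)\to0\quad\Longleftrightarrow\quad\theta_n=o(\ln n).$$
In comparison, the empirical lcf requires $\sigma^2\theta^2<\ln n$. At such $\theta$ the lcf can still exceed the bulk variance by an amount of order $1/\ln n$, whereas the band estimator recovers the bulk variance with error $O(1/\ln^2n)$.

**Example 1** (Polynomial rates). Let $\sigma^2\theta^2=\kappa\ln n$. Then $R_n(\theta)=n^{-r(\kappa)+o(1)}$, where
$$r(\kappa)=\begin{cases}\dfrac{1-\kappa}2,&\kappa\le\dfrac2\pi,\\[8pt]\dfrac1\pi\arcsin\dfrac2{\pi\kappa}+\sqrt{\dfrac{\kappa^2}4-\dfrac1{\pi^2}}-\dfrac\kappa2,&\kappa>\dfrac2\pi.\end{cases}$$
By Proposition 1, for $\kappa<1$ the empirical lcf of $\mathcal N(0,\sigma^2)$ has errors of size $n^{-(1-\kappa)/2+o(1)}$. This matches the minimax exponent exactly when $\kappa\le2/\pi$. For $\kappa\ge1$ the empirical lcf is infinite with non-vanishing probability, while $r(\kappa)$ remains positive for every $\kappa$. For instance, $r(1)\approx0.105$.

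Ślęzak also considers mixing densities with a power law at the left end of their support. To cover them, for $\gamma>0$ let
$$\mathcal G_\gamma=\big\{G:\ m_G\le\sigma^2,\ \ G([m_G,m_G+\sigma^2x])\ge px^\gamma\ \text{ for }0<x\le1\big\}.$$

**Proposition 6** (Minimax risk for continuous Gaussian mixtures). *Replace $\mathcal G$ by $\mathcal G_\gamma$ in the model and in Definition 5.*

a) *For every $T$, uniformly in $1\le\sigma\theta\le A\ln n$, we have $\theta^2R_n(\theta)=\mathrm e^{-J_n}(\ln n)^{O(1)}$.*

b) *For $T=l$ and $T=s$,*
$$R_n(\infty)\sim\alpha_T\,\pi^2\sigma^2\gamma^2\Big(\frac{\ln\ln n}{\ln n}\Big)^2.$$

*The band estimator attains both upper bounds.*

*Proof.* Taking $x=1/(1+t)$ in the definition of $\mathcal G_\gamma$ gives $\mathrm e^{tm_G}M_G(t)\ge c(1+t)^{-\gamma}$. So the lcf is again bounded for $\theta\ge1$. As before, it suffices to bound the widths of the bands and to construct pairs for the lcf.

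In a), the lower bound follows from $\mathcal G\subset\mathcal G_\gamma$. For the upper bound, translate $G,G'\in\mathcal C_j$ so that $1=m_G\le m_{G'}$, and use (3.6) with $\nu=\nu_-$. If its right side is below $\frac12\mathrm e^tM_G(t)$, taking logarithms costs a factor $C(1+t)^\gamma\le(\ln n)^C$. Otherwise $\mathrm e^{-J_n}\ge(\ln n)^{-C}$, and boundedness of the lcf is enough.

For the upper bound in b), translate $G,G'\in\mathcal C_j$ so that $m_G=1-d$ and $m_{G'}=1$. Fix $0<\beta<1$. The measure $G$ has mass at least $p(\beta d)^\gamma$ on $[1-d,1-(1-\beta)d]$. For large $n$, (3.5) gives
$$p(\beta d)^\gamma\cosh\big(\nu_-\sqrt{2(1-\beta)d}\big)\le3.$$
Hence either $d\le\nu_-^{-2}$ or $\nu_-\sqrt{2(1-\beta)d}\le2\gamma\ln\nu_-+C$. As $\beta$ is arbitrary, the half-width of the band is at most $(\gamma^2+o(1))\ln^2\nu_0/\nu_0^2$.

For the lower bound, fix $0<\gamma'<\gamma$. Take $G,G'$ from Proposition 4 b) with $\lambda=2\gamma'\ln\nu_+$, and take $H$ from Proposition 3. Consider the mixing laws
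$$p\delta_1+\frac{1-p}2(G+H),\qquad p\delta_1+\frac{1-p}2(G'+H).$$
By convexity of the divergence, their Gaussian mixtures satisfy $n\,\mathrm{KL}\to0$. Their bulk variances differ by
$$d=1-\cos(\lambda/\nu_+)\sim2\gamma'^2\ln^2\nu_0/\nu_0^2.$$
Both laws have mass at least $p$ at $1$. The first also has an atom at $1-d$ of mass at least $\frac{1-p}2\nu_+^{-2\gamma'}$, which exceeds $pd^\gamma$ for large $n$. So both belong to $\mathcal G_\gamma$. Apply (2.1) and let $\gamma'\uparrow\gamma$. ∎

**Remark 2** (Time averages). The bounds on the widths of the bands are deterministic. By Markov's inequality, coverage with probability tending to $1$ needs only an unbiased $\widehat M_j$ with $\sup_t\operatorname{var}\widehat M_j(t)\le C/n$. This holds for stationary sequences with summable strong mixing coefficients. For such sequences all our upper bounds hold in probability, in particular for the codifference at a fixed lag estimated from one trajectory.

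## 5 Conclusions

The Gaussian limit of the empirical codifference holds exactly when $n\min_j\varphi_j^2\to\infty$. Gaussian mixtures carry information well beyond this range. Their codifference can be estimated with error $o(\theta^{-2})$ precisely for $\theta=o(\ln n)$, and with error $O(1/\ln^2n)$ at all large scales at once.

Some questions remain open. The band estimator uses the constants $p$ and $\sigma$, and we have not studied adaptation to them or its limit distribution. For the asymmetric codifference, the constant at $\theta=\infty$ is determined only up to a factor of $3/2$.

## Appendix A. Bessel functions of imaginary order

For $t>0$ and $\omega\ge0$ let
$$K_{\mathrm i\omega}(t)=\frac12\int_{\mathbb R}\mathrm e^{-t\cosh u+\mathrm i\omega u}\,\mathrm du,\qquad Q_\omega(S)=\frac{\sinh\pi\omega}\pi\int_0^\infty K_{\mathrm i\omega}(t)\,\mathrm e^{-tS}\,\mathrm dt\quad(S\ge0).$$
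The function $K_0$ has a logarithmic singularity at zero. It satisfies $K_0(t)\le Ct^{-1/2}\mathrm e^{-t}$ for all $t>0$, and $K_0(t)\ge ct^{-1/2}\mathrm e^{-t}$ for $t\ge1$. The identities below are classical formulas for the Kontorovich–Lebedev transform. The proof of (A.2) uses the steepest descent path described by Temme [13].

**Proposition 7** (Properties of $K_{\mathrm i\omega}$ and $Q_\omega$). *For $\omega>0$,*
$$|K_{\mathrm i\omega}(t)|\le\mathrm e^{-b\omega}K_0(t\cos b),\qquad0\le b<\pi/2,\tag{A.1}$$
$$K_{\mathrm i\omega}(t)\ge\mathrm e^{-J(t,\omega)}K_0(t),\qquad t\ge\omega,\tag{A.2}$$
$$Q_\omega(\cos v)=\frac{\sinh\omega v}{\sin v}\quad(0<v\le\pi/2),\qquad Q_\omega(\cosh u)=\frac{\sin\omega u}{\sinh u}\quad(u>0).\tag{A.3}$$
*For $S\ge1$ we have $|Q_\omega(S)|\le\omega$ and*
$$\mathrm e^{-tS}=\frac2{\pi t}\int_0^\infty\omega K_{\mathrm i\omega}(t)\,Q_\omega(S)\,\mathrm d\omega.\tag{A.4}$$

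*Proof.* Moving the contour to $\operatorname{im}u=b$ gives (A.1).

For (A.2), move it to $u=x+\mathrm i\beta(x)$, where $\beta(x)\in(0,\pi/2]$ solves $\sin\beta=\omega x/(t\sinh x)$. On this path the exponent is real and equals
$$-t\cosh x\cos\beta-\omega\beta\ \ge\ -t(\cosh x-1)-(t\cos\beta+\omega\beta)\ \ge\ -t\cosh x-J(t,\omega).$$
Since $\beta$ is even, the term $\mathrm i\beta'(x)\,\mathrm dx$ in $\mathrm du$ contributes nothing. Integrating over $x$ gives (A.2).

By Fubini's theorem,
$$Q_\omega(S)=\frac{\sinh\pi\omega}{2\pi}\int_{\mathbb R}\frac{\mathrm e^{\mathrm i\omega x}}{\cosh x+S}\,\mathrm dx.$$
For $S=\cos v$, shift the line of integration by $2\pi\mathrm i$ and collect the residues at $\mathrm i(\pi\pm v)$. This gives the first formula in (A.3). The second follows by analytic continuation in $S$, and it implies $|Q_\omega(S)|\le\omega$ for $S\ge1$.

Finally, Fourier inversion gives $\mathrm e^{-t\cosh u}=\frac2\pi\int_0^\infty K_{\mathrm i\omega}(t)\cos(\omega u)\,\mathrm d\omega$. By (A.1) we may differentiate in $u$. Dividing by $-t\sinh u$ yields (A.4), and the case $S=1$ follows by continuity. ∎
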